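# The best safe disturbance set loses a factor of order n in the worst case, for symmetric constraints and full-state disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbance set is safe for a stable linear system if every output it can generate satisfies a given constraint. The reachable set of a safe disturbance set always lies in the maximal output admissible set, and we ask how much of that set it can fill. We consider observable systems with $n$ states, no feedthrough, disturbances allowed in every state direction, and a convex, compact, origin-symmetric output constraint. We prove that some safe disturbance set fills the maximal admissible set up to a dilation by $cn$. The constant $c$ is absolute, so the bound does not depend on the spectral radius, the constraint or the number of outputs. The order is optimal: factors arbitrarily close to $2n-1$ are needed for diagonal systems with two outputs constrained to a square. For polytopic constraints, a sequence of linear programs converges to the best factor. Examples show that no bound in terms of $n$ holds without the assumption on the symmetry or the one on the disturbance directions.

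## I. Introduction

In reference-set design and decentralized control, the disturbance set is a design variable. Mulagaleti, Bemporad and Zanon [1], [2] choose it so that the outputs generated by its minimal robust positive invariant (mRPI) set satisfy a constraint and cover as much of it as possible. The method of [1] approximates the mRPI set with a prescribed error and solves a bilinear program to local optimality. It does not say how good the best design is.

There is a natural benchmark. A safe mRPI set is invariant for the undisturbed system, so it lies in the maximal output admissible set $\mathcal O_\infty$ of [3]. The mRPI set depends additively on the disturbance set, which makes it far more rigid than a general invariant set. In this paper we determine the order of the worst-case gap between the two, under the assumptions listed in the abstract. The gap is linear in the state dimension.

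Other approaches fix either an invariant set or the shape of the disturbance set. De Santis [4] takes the largest disturbance set that a given invariant set tolerates, and Schulze Darup, Schaich and Cannon [5] find the largest safe multiple of a given shape. Taking $\mathcal O_\infty$ as the invariant set or as the shape can lose a factor $1/(1-\rho(A))$ already in the plane, as we show below. We know of no earlier coverage guarantee that depends on the dimension alone.

The closest results in form concern quadratic bounds. Boyd and Doyle [6] bound the peak gain of a system by a multiple of its RMS gain that is linear in the order. Li and Zhou [7] show that the best quadratic Lyapunov bound exceeds the peak of $\|A^t\|$ by a factor whose supremum is $2(n-1)$, for $n\ge2$. Neither result produces a disturbance set. Our lower bound uses separated time scales with alternating signs, as the extremal examples of [7] do.

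The upper bound sorts frequencies by how long the system remembers them, and assigns a disturbance set to each class. We borrow the analytic partition of unity from Bourgain [8], and the idea of a frequency-dependent length scale from Bernstein inequalities for model spaces [9]. The main new estimate is Lemma 3, which controls both the size of admissible trajectories and the number of directions in which they can be large.

The paper is organized as follows. Section II collects notation, and Section III states the problem and the results. Sections IV–VI prove the upper bound, and Section VII the lower bound. Section VIII gives the linear programs, and Section IX the examples.

## II. Preliminaries

We write $\oplus$ for Minkowski addition, $\ominus$ for the Pontryagin difference, $h_{\mathcal S}$ for the support function, and $\mathcal B$ for the Euclidean unit ball of $\mathbb R^n$. Infinite Minkowski sums are defined by adding support functions. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or induced) and Frobenius norms. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

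Integrals over the unit circle $\mathbb T$, lengths $|I|$ and norms $\|\cdot\|_p$ refer to normalized arc length. For $h\ge0$, $P_zh$ is the Poisson integral at $z$, and $Mh(\zeta)$ is the supremum of the averages of $h$ over arcs containing $\zeta$. We recall the following facts [10], [11].

**Proposition 1.** Let $h\ge0$ on $\mathbb T$.

(a) $\|Mh\|_2\lesssim\|h\|_2$, and $|\{Mh>s\}|\lesssim\|h\|_1/s$.

(b) $P_{r\zeta}h\le Mh(\zeta)$. If $0\le K(\xi)\lesssim\delta/(\delta^2+|\xi-\zeta|^2)$ for some $\delta\in(0,1]$, then $\int Kh\lesssim Mh(\zeta)$.

(c) (Kolmogorov) If $|\{h>s\}|\le a/s$ for all $s>0$, then $\int_\Omega h^{1/2}\le2\sqrt{a|\Omega|}$ for every measurable $\Omega$.

(d) (Coifman–Rochberg) $M\big((Mh)^{1/2}\big)\lesssim(Mh)^{1/2}$ almost everywhere. □

For any probability measure and any weight $\omega>0$, Hölder's inequality gives
$$(\mathbb E\,h^{1/5})^5\le\mathbb E(\omega h)\,(\mathbb E\,\omega^{-1/4})^4.\tag{1}$$

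## III. Problem Definition

Consider the system
$$x(t+1)=Ax(t)+w(t),\qquad y(t)=Cx(t),\tag{2}$$
with $x,w\in\mathbb R^n$ and constraint $y\in\mathcal Y\subset\mathbb R^{n_y}$. A term $Bw$ with $B$ of full row rank reduces to this case.

**Assumption 1.** $\rho(A)<1$, and $(C,A)$ is observable. □

**Assumption 2.** $\mathcal Y$ is compact and convex with nonempty interior, and $\mathcal Y=-\mathcal Y$. □

For a compact convex set $\mathcal W\ni0$, the mRPI set [12] and the reachable output set are
$$\mathcal X_{\rm m}(\mathcal W):=\bigoplus_{t\ge0}A^t\mathcal W,\qquad\mathcal Y_{\rm m}(\mathcal W):=C\mathcal X_{\rm m}(\mathcal W).$$
We call $\mathcal W$ *safe* if $\mathcal Y_{\rm m}(\mathcal W)\subseteq\mathcal Y$. Since $A\mathcal X_{\rm m}(\mathcal W)\subseteq\mathcal X_{\rm m}(\mathcal W)$, safety is equivalent to
$$\mathcal X_{\rm m}(\mathcal W)\subseteq\mathcal O_\infty:=\{x:CA^tx\in\mathcal Y\ \text{for all }t\ge0\}.$$
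We measure the loss in state and output coverage by
$$\kappa:=\inf\{\lambda>0:\mathcal O_\infty\subseteq\lambda\mathcal X_{\rm m}(\mathcal W),\ \mathcal W\text{ safe}\},$$
$$\kappa_y:=\inf\{\lambda>0:C\mathcal O_\infty\subseteq\lambda\mathcal Y_{\rm m}(\mathcal W),\ \mathcal W\text{ safe}\}.$$
Clearly $\kappa_y\le\kappa$.

**Theorem 1.** There is an absolute constant $c$ such that, under Assumptions 1 and 2, some symmetric compact convex set $\mathcal W$ satisfies
$$\mathcal X_{\rm m}(\mathcal W)\subseteq\mathcal O_\infty\subseteq cn\,\mathcal X_{\rm m}(\mathcal W).\qquad\square$$

**Theorem 2.** For every $n\ge1$ and $\eta>0$, there is a system (2) satisfying Assumption 1, with diagonal $A$, two outputs and $\mathcal Y=[-1,1]^2$, for which $\kappa_y\ge2n-1-\eta$. □

**Remark 1.** Taking $C=\mathbf I$ shows that every symmetric convex body invariant under a stable $A$ is within a factor $cn$ of an mRPI set. Dually, let $A$ be stable and let $N$ be any norm with $N(Ax)\le N(x)$. Then some seminorm $N_0$ satisfies
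$$\frac{N(x)}{cn}\le\sum_{t\ge0}N_0(A^tx)\le N(x).$$
The sum solves a Minkowski–Lyapunov equation [13], with seminorm decrement $N_0$. Thus such solutions approximate every Lyapunov norm within $cn$. □

## IV. Reduction to an Averaged Constraint

Let $\mathcal Y^\circ$ be the polar of $\mathcal Y$. For a probability measure $\mu$ on $\mathcal Y^\circ$, define
$$J(\mathcal W):=\int h_{\mathcal Y_{\rm m}(\mathcal W)}\,d\mu=\sum_{t\ge0}\int h_{\mathcal W}\big((CA^t)^\top q\big)\,d\mu(q).$$
We call $\mu$ *nondegenerate* if its atoms span $\mathbb R^{n_y}$. We call a symmetric compact convex set $\mathcal W$ *covering* if $\mathcal O_\infty\subseteq\mathcal X_{\rm m}(\mathcal W)$.

**Lemma 1.** Let $L>0$. Suppose that for every nondegenerate $\mu$ some covering set has $J(\mathcal W)\le L$. Then there is a covering set $\mathcal W$ such that $\mathcal W/(3L)$ is safe. □

*Proof.* The functions $h_{\mathcal Y_{\rm m}(\mathcal W)}$ of covering sets form a convex set of nonnegative continuous functions on $\mathcal Y^\circ$. Suppose that it misses the open convex set $\{\varphi:\max\varphi<3L\}$. The Hahn–Banach theorem then gives a probability measure for which all these functions have integral at least $3L$. Averaging it with a nondegenerate measure gives $J\ge3L/2$ for every covering set, a contradiction. ∎

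It therefore suffices to fix a nondegenerate $\mu$ and find a covering set with $J(\mathcal W)\lesssim n$.

Put $C_\mu:=(\int qq^\top d\mu)^{1/2}C$, and choose state coordinates in which the observability Gramian of $(C_\mu,A)$ is $\mathbf I$. Then $\|A\|\le1$. Define
$$F:=(\mathbf I-A^\top A)^{1/2},\qquad E:=(\mathbf I-AA^\top)^{1/2},$$
so that $F^2=C_\mu^\top C_\mu$. We have
$$\sum_{t\ge0}(A^t)^\top F^2A^t=\sum_{t\ge0}A^tE^2(A^t)^\top=\mathbf I,\tag{3}$$
$$\|FA^tx\|\le1\qquad\text{for all }x\in\mathcal O_\infty,\ t\ge0.\tag{4}$$

From now on $T$ ranges over $\{1,2,4,\dots\}$, and *block* $T$ is the set $\{T-1,\dots,2T-2\}$. Let $J_T$ be the part of the sum defining $J$ in which $t$ lies in block $T$. For any real matrix $Z$, the Cauchy–Schwarz inequality and (3) give
$$J_T(Z\mathcal B)\le\sum_{t\in\text{block }T}\|FA^tZ\|_F\le\sqrt T\,\|A^{T-1}Z\|_F.\tag{5}$$

For $x\in\mathbb R^n$, define
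$$f_x(z):=F(\mathbf I-zA)^{-1}x,\qquad u_x(z):=E(\mathbf I-zA^\top)^{-1}x.$$
Writing $[\,\cdot\,]_t$ for Taylor coefficients, (3) gives $x=\sum_tA^tE[u_x]_t$. Hence, for every scalar function $\psi$ analytic in the unit disc,
$$\psi(A)x=\sum_{t\ge0}A^tE\,[\psi u_x]_t.\tag{6}$$

For $\zeta\in\mathbb T$, let $Z_\zeta:=\mathbf I-\zeta A$ and
$$Q(\zeta):=Z_\zeta^{-1}+Z_\zeta^{-*}-\mathbf I=Z_\zeta^{-*}F^2Z_\zeta^{-1}=Z_\zeta^{-1}E^2Z_\zeta^{-*}\succeq0.$$
The two factorizations show that, for real $x_1,\dots,x_k$, the Gram matrices of the vectors $f_{x_i}(\zeta)$ and of the vectors $u_{x_i}(\zeta)$ are complex conjugates. In particular, $\|u_x\|=\|f_x\|$ on $\mathbb T$.

Finally, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put
$$\beta(\zeta):=\operatorname{tr}Q(\zeta)=\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|1-\zeta\lambda_i|^2},\qquad\int\beta=n.$$
This function measures how long the system remembers the frequency $\zeta$.

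## V. Estimates for Admissible Trajectories

### A. Local time scales

In this section $k$ is a power of two with $k\le n$. Define
$$\mathcal N(\zeta,\delta):=\int\log^+\frac{\delta}{|\zeta-\xi|}\,\beta(\xi)\,d\xi.$$
Let $\delta_k(\zeta)$ be the largest $\delta\in\{\frac12,\frac14,\dots\}$ with $\mathcal N(\zeta,\delta)\le k$. Since $\beta$ is bounded, $\delta_k$ takes finitely many values. For $s>0$, put
$$\ell_k:=1/\delta_k,\qquad m_k:=(M\ell_k^{1/2})^2,\qquad\omega_{k,s}:=\min(1,s/m_k).$$
Then $m_k\ge\ell_k$ almost everywhere.

**Lemma 2.** There is a function $v\ge\beta^{1/2}$ with $v(\bar\zeta)=v(\zeta)$ and $\|v\|_2^2\lesssim n$ such that, for all $k$ and $|z|<1$,
$$(P_zm_k^{1/4})^2\lesssim(1-|z|)^{-1/2}+k^{-1/4}P_zv.\qquad\square\tag{7}$$

*Proof.* Split $\mathbb T$ into $\lceil n/k\rceil$ arcs $\Gamma$ with $\int_\Gamma\beta\le k$. Let $v_k:=|\Gamma|^{-1/2}$ on each $\Gamma$, so that $\|v_k\|_2^2\le2n/k$.

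Take $\zeta\in\Gamma$, at distance $d$ from the endpoints of $\Gamma$. If $\delta_k=\frac12$ or $2\delta_k>d$, then $\ell_k\le4/d$. Otherwise
$$k<\mathcal N(\zeta,2\delta_k)=\int_0^{2\delta_k}\frac{ds}s\int_{|\xi-\zeta|<s}\beta\lesssim\delta_k\,M(\beta1_\Gamma)(\zeta).$$
Thus $\ell_k\lesssim1/d+M(\beta1_\Gamma)/k$ on $\Gamma$. By Proposition 1(a) and (c), $\int_\Omega\ell_k^{1/2}\lesssim|\Omega|^{1/2}$ for every $\Omega\subseteq\Gamma$. An arbitrary arc $I$ consists of whole arcs $\Gamma$ and at most two partial ones, so
$$\int_I\ell_k^{1/2}\lesssim|I|^{1/2}+\int_Iv_k.$$

Fix $I$ and put $b:=|I|^{-1/2}+\inf_IMv_k$. The last inequality shows that $\ell_k^{1/2}$ has average $\lesssim b$ on every arc containing $I$. Let $3I$ be the concentric arc of triple length, or $\mathbb T$ if $|I|>1/3$. Then
$$M\ell_k^{1/2}\lesssim M(\ell_k^{1/2}1_{3I})+b\quad\text{on }I,\qquad\|\ell_k^{1/2}1_{3I}\|_1\lesssim b|I|.$$
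Applying Proposition 1(a) and (c) again gives
$$\Big(\frac1{|I|}\int_Im_k^{1/4}\Big)^2\lesssim b\le|I|^{-1/2}+\frac1{|I|}\int_IMv_k.$$

The Poisson kernel at $z$ is comparable to $\sum_{j\ge0}2^{-j}1_{I_j}/|I_j|$, where $I_j$ is centered at the direction of $z$ and $|I_j|=\min(1,2^j(1-|z|))$. Summing over $j$ with the Cauchy–Schwarz inequality yields
$$(P_zm_k^{1/4})^2\lesssim(1-|z|)^{-1/2}+P_z(Mv_k).$$
Now take $v(\zeta):=\beta(\zeta)^{1/2}+\sum_kk^{1/4}\big(Mv_k(\zeta)+Mv_k(\bar\zeta)\big)$. Its norm is $\lesssim\sqrt n\,(1+\sum_kk^{-1/4})\lesssim\sqrt n$. ∎

### B. Size and number of directions

For $x\in\mathbb R^n$, define
$$f_x^\star:=(M\|f_x\|^{1/5})^5,\qquad g_{k,x}(\zeta):=M\big(\|f_x(r\,\cdot)\|\big)(\zeta)\quad\text{with }r=1-\delta_k(\zeta)/8,$$
$$\gamma_{k,x}:=c_0\,g_{k,x}^{1/16}\,(f_x^\star)^{15/16},$$
where $c_0$ is a sufficiently large absolute constant.

**Lemma 3.** For each $k$ there is a measurable family of orthogonal projections $\Pi_k(\zeta)$ on $\mathbb C^n$, of rank less than $k$, such that
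$$\|(\mathbf I-\Pi_k(\zeta))u_x(\zeta)\|\le\gamma_{k,x}(\zeta)\qquad\text{for all }x\in\mathbb R^n,\ \zeta\in\mathbb T.\qquad\square\tag{8}$$

*Proof.* Fix $\zeta$ and $x_1,\dots,x_k$, and write $f_i:=f_{x_i}$ and $\delta:=\delta_k(\zeta)$. We first prove the volume bound
$$\|f_1(\zeta)\wedge\dots\wedge f_k(\zeta)\|\le\prod_{i=1}^k\gamma_{k,x_i}(\zeta).\tag{9}$$

By Jacobi's identity for the minors of an inverse,
$$\mathbf p(z):=\det(\mathbf I-zA)\,f_1(z)\wedge\dots\wedge f_k(z)$$
is a vector polynomial of degree at most $n$. We may assume $\mathbf p\not\equiv0$.

Let $U(z):=\int\log|z-\xi|\,\beta(\xi)\,d\xi$. Put $z^\#:=z$ inside the unit disc and $z^\#:=1/\bar z$ outside. Since $\beta$ is a sum of Poisson kernels, $U(z)=\log|\det(\mathbf I-zA)|$ for $|z|\le1$. For $|z|>1$ we have $U(z)=n\log|z|+U(z^\#)$.

The function $\log\|\mathbf p\|$ is subharmonic, and $\log\|z^{-n}\mathbf p\|$ is subharmonic outside the disc, including at infinity. Together with Hadamard's inequality, this gives
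$$\log\|\mathbf p(z)\|\le U(z)+\sum_iP_{z^\#}\log\|f_i\|\qquad(|z|\ne1),\tag{10}$$
$$\log\|\mathbf p(z)\|\le U(z)+\sum_i\log\|f_i(z)\|\qquad(|z|<1).\tag{11}$$

Let $\Delta$ be the disc with center $\zeta$ and radius $\delta$. Let $\Delta'\subset\Delta$ have center $(1-\delta/2)\zeta$ and radius $\delta/4$, so that it has $1/16$ of the area. We bound $\log\|\mathbf p(\zeta)\|$ by its area average over $\Delta$, using (11) on $\Delta'$ and (10) on the rest. There are three contributions.

1. The average of $\log|z-\xi|$ over $\Delta$ is at most $\log\max(\delta,|\zeta-\xi|)$. Hence the average of $U$ is at most $U(\zeta)+\mathcal N(\zeta,\delta)\le U(\zeta)+k$.

2. For $z\in\Delta'$ and $r=1-\delta/8$, we have $1-|z/r|\ge\delta/8$ and $|z/r-\zeta|\le\delta$. By Proposition 1(b), $\|f_i(z)\|\le P_{z/r}\|f_i(r\,\cdot)\|\lesssim g_{k,x_i}(\zeta)$.

3. The average over $\Delta$ of the Poisson kernel at $z^\#$ is $\lesssim\delta/(\delta^2+|\xi-\zeta|^2)$. For $|\xi-\zeta|\ge2\delta$ this holds pointwise in $z$. For other $\xi$, integrate over the annulus $\big||z|-1\big|<\delta$ in polar coordinates. By Jensen's inequality and Proposition 1(b), the average of $P_{z^\#}\log\|f_i\|$ over $\Delta\setminus\Delta'$ is therefore at most $\log f_{x_i}^\star(\zeta)$ plus an absolute constant.

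Adding these bounds and cancelling $U(\zeta)$ proves (9). Since the Gram determinants agree, (9) also holds with $u_{x_i}$ in place of $f_i$.

Now fix a dense sequence in $\mathbb R^n$. Successively select its first element $x$ for which $u_x(\zeta)$ is at distance greater than $\gamma_{k,x}(\zeta)$ from the span of the vectors already selected. By (9), this cannot succeed $k$ times. Let $\Pi_k(\zeta)$ project onto the final span. The selection is measurable in $\zeta$, and (8) extends to all $x$ by continuity. ∎

**Lemma 4.** For all $x\in\mathcal O_\infty$, all $k$ and all $s>0$,
$$\|\omega_{k,s}\,g_{k,x}\|_2\lesssim\sqrt s,\qquad\|\omega_{1,s}\,f_x^\star\|_2\lesssim\|\omega_{1,s}\,f_x\|_2\lesssim\sqrt s.\qquad\square$$

*Proof.* By (4) and Parseval's identity, $\|f_x(r\,\cdot)\|_2^2\le1/(1-r)$. Splitting $\mathbb T$ according to the value $\ell_k=2^j$ gives
$$\|\omega_{k,s}g_{k,x}\|_2^2\lesssim\sum_j\min(1,s2^{-j})^2\,2^j\lesssim s.$$

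Put $\omega:=\omega_{1,s}$. By Proposition 1(d), $M(\omega^{-1/4})\le1+s^{-1/4}M(m_1^{1/4})\lesssim\omega^{-1/4}$. Then (1) gives $\omega f_x^\star\lesssim M(\omega\|f_x\|)$, so $\|\omega f_x^\star\|_2\lesssim\|\omega f_x\|_2$.

For $k=1$, (9) reads $\|f_x\|\le\gamma_{1,x}$. By Hölder's inequality,
$$\|\omega f_x\|_2\lesssim\|\omega g_{1,x}\|_2^{1/16}\,\|\omega f_x^\star\|_2^{15/16}\lesssim s^{1/32}\,\|\omega f_x\|_2^{15/16}.$$
The left side is finite, so $\|\omega f_x\|_2\lesssim\sqrt s$. ∎

## VI. Construction of the Disturbance Set

### A. Filters

From now on $\tau$ ranges over $\{2^j:j\in\mathbb Z\}$. With $v$ from Lemma 2, define
$$\Psi(z):=\int\frac{1+z\xi}{1-z\xi}\,v(\xi)\,d\xi,\qquad R_s:=\frac{\sqrt s}{\sqrt s+\Psi}\quad(s>0),$$
$$V_\tau:=(1-R_\tau)^2,\qquad G_\tau:=R_\tau^8V_\tau,\qquad a_\tau:=\tau\|V_\tau\|_2^2.$$
The function $\Psi$ has real Taylor coefficients, $\operatorname{Re}\Psi(z)=P_zv>0$, and $\|\Psi\|_2^2\le2\|v\|_2^2$. Since $|V_\tau|\le\min(1,|\Psi|^2/\tau)$,
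$$\sum_\tau a_\tau\le\int\sum_\tau\tau\min(1,|\Psi|^4/\tau^2)\lesssim\|\Psi\|_2^2\lesssim n.\tag{12}$$

Let $\Phi$ be the polynomial with $\Phi(0)=0$, $\Phi(1)=1$ and $\Phi'(R)$ proportional to $R^9(1-R)^3$. We have $s\,\partial_sR_s=R_s(1-R_s)/2$. For $s\in[\tau,2\tau]$ we also have $|R_s|\le\sqrt2|R_\tau|$ and $|1-R_s|\le|1-R_\tau|$. Integrating $\partial_s\Phi(R_s)$ over $[\tau,2\tau]$ therefore gives
$$\Phi(R_{2\tau})-\Phi(R_\tau)=G_\tau\,\phi_\tau R_\tau^2V_\tau,$$
where $\phi_\tau$ is analytic with real coefficients and $|\phi_\tau|\lesssim1$. These differences sum to $1$ locally uniformly in the disc. By (6),
$$x=\sum_\tau\sum_{t\ge0}A^tG_\tau(A)E\,d_{\tau,t}(x),\qquad d_{\tau,t}(x):=[\phi_\tau R_\tau^2V_\tau u_x]_t.\tag{13}$$

The next result shows that the response through $G_\tau$ fades after a time of order $\tau$.

**Lemma 5.** Let $\nu_T:=T\|A^{\lfloor T/2\rfloor}E\|_F^2$. Then $\sum_T\nu_T\lesssim n$, and
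$$\sqrt T\,\|A^{T-1}G_\tau(A)E\|_F\lesssim\min(1,\tau/T)^2\sqrt{\nu_T},\qquad\|G_\tau(A)E\|\le\sqrt{a_\tau/\tau}.\qquad\square\tag{14}$$

*Proof.* The numbers $\|A^tE\|_F^2$ are nonincreasing and sum to $n$ by (3). This gives the first claim.

Fix $t\ge0$ and $y\in\mathbb R^n$, and let $\Omega:=\{\beta>t+1\}$. For $j\ge0$ we have $A^jy=\int\bar\zeta^jQy$. Since $Q\succeq0$ and $\int Q=\mathbf I$, the Cauchy–Schwarz inequality gives
$$\Big\|\int_\Omega\bar\zeta^jQy\Big\|^2\le\int_\Omega y^\top Qy.$$
Since $Q\preceq\beta\mathbf I$, Bessel's inequality gives
$$\sum_j\Big\|\int_{\mathbb T\setminus\Omega}\bar\zeta^jQy\Big\|^2\le\int_{\mathbb T\setminus\Omega}\beta\,y^\top Qy.$$
The norms $\|A^jy\|$ are nonincreasing, so averaging over $0\le j\le t$ yields
$$\|A^ty\|^2\le2\int\min\Big(1,\frac\beta{t+1}\Big)y^\top Qy\le\frac2{\sqrt{t+1}}\int v\,y^\top Qy=\frac{2\,y^\top\Psi(A)y}{\sqrt{t+1}}.$$

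Take $y=R_\tau(A)y_0$, so that $y_0-y=\Psi(A)y/\sqrt\tau$. Then
$$\|y_0\|^2\ge\|y\|^2+\|y_0-y\|^2,\qquad\|y_0\|^2\ge4\,y^\top\Psi(A)y/\sqrt\tau.$$
Hence $R_\tau(A)$ and $\mathbf I-R_\tau(A)$ are contractions, and $\|A^tR_\tau(A)\|\le(\tau/(t+1))^{1/4}$. Sharing the power $t$ among the eight factors $R_\tau$ gives
$$\|A^tG_\tau(A)\|\lesssim\min\big(1,\tau/(t+1)\big)^2.$$
The choice $t=\lceil T/2\rceil-1$ proves the first bound in (14). The second follows from $\|V_\tau(A)E\|\le\|V_\tau\|_2$, which is a consequence of (3) and the Cauchy–Schwarz inequality. ∎

### B. Bounding the inputs

We now show that, at times much smaller than $\tau$, the inputs in (13) are small except in a few directions. Put $\varepsilon:=1/128$ and
$$\alpha_{\tau,T}:=c_1\sqrt{a_\tau}\,\big((T/\tau)^\varepsilon+T/\tau\big),$$
where $c_1$ is a sufficiently large absolute constant.

**Lemma 6.** There are real matrices $\Sigma_{\tau,T}\succeq0$, nonincreasing in $T$ and zero for $T\ge\tau$, with $\operatorname{tr}\Sigma_{\tau,T}\lesssim a_\tau\sqrt{\tau/T}$, such that
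$$d_{\tau,t}(x)\in\Sigma_{\tau,T}^{1/2}\mathcal B\oplus\alpha_{\tau,T}\mathcal B\qquad\text{for all }x\in\mathcal O_\infty,\ t<2T.\qquad\square$$

*Proof.* Let $k$ be the largest power of two not exceeding $\max(1,\sqrt{\tau/T})$, and let $S:=\tau/\sqrt k$. If $k\le n$, put
$$\omega:=\min(\omega_{1,\tau},\omega_{k,S}),\qquad\Pi:=\Pi_k,\qquad\gamma:=\gamma_{k,x}.$$
If $k>n$, put $\omega:=\omega_{1,\tau}$, $\Pi:=\mathbf I$ and $\gamma:=0$. In both cases $\operatorname{tr}\Pi<k$, and for every $e\in\mathbb R^n$,
$$|e^\top u_x|\le\|\Pi e\|\,\|f_x\|+\|e\|\,\gamma\quad\text{on }\mathbb T.\tag{15}$$
Lemma 4 and Hölder's inequality give
$$\|\omega f_x\|_2\lesssim\sqrt\tau,\qquad\|\omega\gamma\|_2\lesssim S^{1/32}\tau^{15/32}=\sqrt\tau\,k^{-1/64}.\tag{16}$$

Let $r:=1-1/(2T)$ and $\Lambda:=1+T/\tau$. We have $S\ge T$ if $T\le\tau$, and $S=\tau$ otherwise. Also $S^{-1/2}k^{-1/4}=\tau^{-1/2}$. Therefore (7) gives, for $|z|=r$,
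$$(P_z\omega^{-1/4})^2\lesssim1+\sqrt{T/S}+\tau^{-1/2}P_zv\lesssim\sqrt\Lambda\,|R_\tau(z)|^{-1}.$$
The function $|e^\top u_x|^{1/5}$ is subharmonic, so (1) yields
$$|R_\tau(z)|^2\,|e^\top u_x(z)|\lesssim\Lambda\,P_z\big(\omega|e^\top u_x|\big).$$

For $t<2T$ we have $r^{-t}\le4$. Cauchy's formula on $|z|=r$ then gives
$$|e^\top d_{\tau,t}(x)|\lesssim\Lambda\int|V_\tau(r\zeta)|\,P_{r\zeta}\big(\omega|e^\top u_x|\big)\,d\zeta\le\Lambda\int M|V_\tau|\;\omega\,|e^\top u_x|.$$
The last step uses Fubini's theorem and $P_{r\xi}|V_\tau(r\,\cdot)|\le P_{r^2\xi}|V_\tau|\le M|V_\tau|(\xi)$. Inserting (15) and (16), we obtain
$$|e^\top d_{\tau,t}(x)|\lesssim\Lambda\Big((e^\top\Sigma'e)^{1/2}+\sqrt{a_\tau}\,k^{-1/64}\|e\|\Big),\qquad\Sigma':=\tau\int(M|V_\tau|)^2\operatorname{Re}\Pi.$$
The matrix $\Sigma'$ does not depend on $x$ or $t$, and $\operatorname{tr}\Sigma'\lesssim ka_\tau$.

If $T\ge\tau$, then $k=1$, so $\Sigma'=0$, and $\Lambda\le2T/\tau$. If $T<\tau$, then $\Lambda\le2$ and $k^{-1/64}\lesssim(T/\tau)^\varepsilon$. Comparing support functions proves the inclusion with a constant multiple of $\Sigma'$. To obtain monotonicity, sum these matrices over all $T'\ge T$. The trace bounds form a geometric series. ∎

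### C. Proof of Theorem 1

Write $\mathcal E_{\tau,T}:=\Sigma_{\tau,T}^{1/2}\mathcal B$ and $Z_\tau:=G_\tau(A)E$, and define
$$\mathcal C_\tau:=\bigcap_T\big(\mathcal E_{\tau,T}\oplus2\alpha_{\tau,T}\mathcal B\big),\qquad\mathcal W_\tau:=Z_\tau\mathcal C_\tau\oplus\bigoplus_T\alpha_{\tau,T}A^{T-1}Z_\tau\mathcal B.$$
We show that $\mathcal W:=\bigoplus_\tau\mathcal W_\tau$ is a covering set with $J(\mathcal W)\lesssim n$.

*Cost.* For any set $\mathcal S$ we have $J(A^{T-1}\mathcal S)=\sum_{T'\ge T}J_{T'}(\mathcal S)$. Moreover, $\sum_{T'\le T}\alpha_{\tau,T'}\lesssim\alpha_{\tau,T}$. Hence
$$J(\mathcal W_\tau)\lesssim\sum_T\Big(J_T(Z_\tau\mathcal E_{\tau,T})+\alpha_{\tau,T}J_T(Z_\tau\mathcal B)\Big).$$
The first term vanishes for $T\ge\tau$. For $T<\tau$, (5), (14) and Lemma 6 bound it by
$$\sqrt T\,\|Z_\tau\|\,(\operatorname{tr}\Sigma_{\tau,T})^{1/2}\lesssim a_\tau(T/\tau)^{1/4}.$$
By (5) and (14), the second term is $\lesssim\min(T/\tau,\tau/T)^\varepsilon\sqrt{a_\tau\nu_T}$. Using (12) and Lemma 5,
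$$\sum_\tau J(\mathcal W_\tau)\lesssim\sum_{\tau,T}\min(T/\tau,\tau/T)^\varepsilon\,(a_\tau+\nu_T)\lesssim n.$$

*Compactness.* The last bound shows that $\sum_\tau h_{\mathcal W_\tau}$ is finite at $(CA^t)^\top q$ for every atom $q$ of $\mu$ and every $t$. These vectors span $\mathbb R^n$, and the sum is even and sublinear. It is therefore finite everywhere, so $\mathcal W$ is compact.

*Coverage.* Let $x\in\mathcal O_\infty$, and let $t$ lie in block $T$. By Lemma 6,
$$d_{\tau,t}(x)=d'+d'',\qquad d'\in\mathcal E_{\tau,T},\quad\|d''\|\le\alpha_{\tau,T}.$$
For $T'\le T$, monotonicity gives $d'\in\mathcal E_{\tau,T'}$. For $T'>T$, Lemma 6 at $T'$ gives $d'=d_{\tau,t}(x)-d''\in\mathcal E_{\tau,T'}\oplus2\alpha_{\tau,T'}\mathcal B$. Thus $d'\in\mathcal C_\tau$.

The corresponding term of (13) is
$$A^t(Z_\tau d')+A^{t-T+1}(A^{T-1}Z_\tau d'').$$
Within one block the exponents $t-T+1$ are distinct and nonnegative. So the inner sum in (13) belongs to $\mathcal X_{\rm m}(\mathcal W_\tau)$, and $x\in\mathcal X_{\rm m}(\mathcal W)$.

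Lemma 1 completes the proof. ∎

## VII. Optimality of the Linear Growth

*Proof of Theorem 2.* For an integer $L\ge2$, let $A:=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_j:=\exp(-L^{-2j})$, and let
$$y_1:=\sum_jx_j,\qquad y_2:=\frac1{2n-1}\sum_j(-1)^jx_j.$$
The eigenvalues are distinct, so Assumption 1 holds. Put $t_0:=0$ and $t_i:=L^{2i+1}$. As $L\to\infty$ with $n$ fixed, $\lambda_j^{t_i}$ tends to $0$ for $j\le i$ and to $1$ for $j>i$.

First, take $x_j:=2(-1)^j$ for $j<n$ and $x_n:=(-1)^n$. The tail sums are $\sum_{j\ge i}x_j=(-1)^i$. Along the undisturbed trajectory from $x$, uniformly for $t_{i-1}\le t<t_i$,
$$y_1(t)=\lambda_i^tx_i+\sum_{j>i}x_j+o(1).$$
Up to $o(1)$, this lies between two consecutive tail sums, the empty one being $0$. For $t\ge t_n$ we have $y_1(t)=o(1)$. Also $0\le y_2(t)\le y_2(0)=1$. Hence $\pm(1-o(1))x\in\mathcal O_\infty$, and $C\mathcal O_\infty$ has width $2-o(1)$ in the direction $y_2$.

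Next, let $\mathcal W$ be safe. Define the seminorm $\pi(p):=h_{\mathcal W}(p)+h_{\mathcal W}(-p)$. With $e_j$ the coordinate vectors, put $b_j:=\pi(e_j)/(1-\lambda_j)$ and $p_t:=\sum_j\lambda_j^te_j$. The constraint on $y_1$ gives $\sum_t\pi(p_t)\le2$. Moreover,
$$\sum_{t_{i-1}\le t<t_i}p_t=\sum_j\theta_{ij}\frac{e_j}{1-\lambda_j},\qquad\theta_{ij}:=\lambda_j^{t_{i-1}}-\lambda_j^{t_i},$$
and the matrix $(\theta_{ij})$ tends to $\mathbf I$. The triangle inequality gives, uniformly in $\mathcal W$,
$$2\ge\sum_{i=1}^n\Big(\theta_{ii}b_i-\sum_{j\ne i}\theta_{ij}b_j\Big)\ge(1-o(1))\sum_jb_j.$$
The width of $\mathcal Y_{\rm m}(\mathcal W)$ in the direction $y_2$ is at most $\sum_jb_j/(2n-1)$. Comparing the two widths gives $\kappa_y\ge2n-1-o(1)$. ∎

## VIII. Computing a Near-Optimal Set

The proof of Theorem 1 uses a separation argument, but for polytopes the optimum can be approached directly. Let $\mathcal Y=\{y:|q_i^\top y|\le1\text{ for all }i\}$, with finitely many $q_i$. Then $\mathcal O_\infty$ is a polytope [3], and we denote its vertices by $x_j$.

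For a horizon $l$, put $\eta_{il}:=\sum_{t\ge l}\|(CA^t)^\top q_i\|_1$. Consider the linear program in the variables $\lambda$, $b$, $b_{it}$ and $w_{js}\in\mathbb R^n$, where $0\le s,t<l$:
$$\min\ \lambda\quad\text{s.t.}\quad\begin{cases}x_j=\sum_{s<l}A^sw_{js},\quad\|w_{js}\|_\infty\le b,\\ |q_i^\top CA^tw_{js}|\le b_{it},\quad\sum_{t<l}b_{it}+b\,\eta_{il}\le\lambda.\end{cases}\tag{17}$$
The bounds $b_{it}$ encode support functions as in [1]. Using the disturbance samples themselves as the generators of $\mathcal W$ avoids the bilinear constraints that appear there.

**Proposition 2.** Under Assumptions 1 and 2, every feasible point of (17) gives a safe set $\mathcal W=\lambda^{-1}\operatorname{conv}\{\pm w_{js}\}$ with $\mathcal O_\infty\subseteq\lambda\mathcal X_{\rm m}(\mathcal W)$. The optimal value of (17) tends to $\kappa$ as $l\to\infty$. □

*Proof.* The equalities give the coverage and the inequalities give safety. So the optimal value is at least $\kappa$.

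Conversely, let $\mathcal W$ be safe with $\mathcal O_\infty\subseteq\lambda\mathcal X_{\rm m}(\mathcal W)$. Replacing $\mathcal W$ by $\frac12(\mathcal W\oplus(-\mathcal W))$ preserves both properties. Since $0$ is interior to $\mathcal O_\infty$, for any $\lambda'>\lambda$ and all large $l$ we have $\mathcal O_\infty\subseteq\lambda'\bigoplus_{s<l}A^s\mathcal W$. We can thus choose all $w_{js}$ in $\lambda'\mathcal W$, with $b$ independent of $l$. The resulting cost is at most $\lambda'+b\max_i\eta_{il}$, which tends to $\lambda'$. ∎

## IX. Examples

In all three examples $A=\operatorname{diag}(0,\lambda)$ with $0<\lambda<1$, $C=\mathbf I$, and $\mathcal Y$ is invariant. Hence $\mathcal O_\infty=\mathcal Y$.

### A. Comparison with the approaches of [4] and [5]

Let $\mathcal Y=\{|x_1|+|x_2|\le1\}$. The set $\mathcal Y\ominus A\mathcal Y$ of [4] equals $(1-\lambda)\mathcal Y$, which is also the largest safe multiple of $\mathcal Y$. Its mRPI set satisfies $|x_1|\le1-\lambda$, so it loses a factor $1/(1-\lambda)$.

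In contrast, the box $\{|w_1|\le\frac12,\ |w_2|\le\frac{1-\lambda}2\}$ has mRPI set $[-\frac12,\frac12]^2$. It is safe and loses a factor $2$ for every $\lambda$.

### B. Restricted disturbance directions

Let $\mathcal Y=[-1,1]^2$, and require $w$ to be a multiple of $(1,1)^\top$. The resulting system is controllable. Safety forces $|w_1|=|w_2|\le1-\lambda$, so the loss is at least $1/(1-\lambda)$.

### C. Asymmetric constraints

Let $\mathcal Y=\{x_1\ge-\eta,\ -\eta\le x_2\le1,\ x_1-x_2\le\eta\}$ with $\eta>0$. This set contains $(1,1)^\top$. Safety forces $w_2\le1-\lambda$ and hence $w_1\le\eta+1-\lambda$, so the loss is at least $1/(\eta+1-\lambda)$.

Some dependence on the asymmetry is therefore unavoidable. In general, if $-\mathcal Y\subseteq\sigma\mathcal Y$ with $\sigma\ge1$, applying Theorem 1 to $\mathcal Y\cap(-\mathcal Y)$ gives $\kappa\le c\sigma n$.

## X. Conclusions

For stable observable systems of the form (2) with symmetric convex constraints, the worst-case loss of the best safe disturbance set lies between $2n-1$ and $cn$. Slow modes can ruin a fixed design, but their cost for the optimal design is bounded in terms of the dimension alone. We have not tried to estimate $c$. Two questions remain open: (a) whether the exact worst-case value is $2n-1$; (b) whether a safe set within a factor $O(n)$ can be computed without enumerating the vertices of $\mathcal O_\infty$.
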